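\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\def\bE{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\bR{{\mathbb R}}
\def\bZ{{\mathbb Z}}
\def\one{{\bf 1}}
\def\la{\langle}
\def\ra{\rangle}
\def\vp{\varphi}
\def\vep{\varepsilon}
\def\ER{{\rm ER}}
\def\sgn{\mathop{\rm sgn}}
\def\vs{\vskip 0.2cm}

\begin{document}

\title{Free energy of walk models on sparse random graphs with large interaction radius: universality, phase transitions and recovery of the profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exponential random graphs whose Hamiltonian is a linear combination of numbers of non-closed walks. The reference graph has $N$ vertices and edge probabilities $\lambda R^{-1}\vp((i-j)/R)$, where $\lambda$ is fixed, $1\ll R\ll N$, and the profile $\vp$ is a positive, continuous, symmetric unimodal density. The limiting cumulants of the numbers of walks are known not to depend on $\vp$.

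Under a sign condition on the two leading coefficients of the Hamiltonian, we prove that the limiting free energy exists. At weak coupling it equals that of the classical Erd\H os-R\'enyi graph, and the cumulant series is its asymptotic expansion. Our main result is that this universality is completely lost beyond weak coupling: among profiles with finite second moment, the free energy, as a function of the Hamiltonian, determines $\vp$ up to a dilation.

We also prove that phase transitions occur. For the model that penalizes $q$-step walks only, with $q\ge3$, large $\lambda$ and $\vp\propto e^{-|x|^\gamma}$, the free energy is not jointly analytic in the coupling constant and $\gamma$. For each fixed profile, an explicit Hamiltonian of degree six has a free energy that is not analytic in $\lambda$.
\end{abstract}

\section{Introduction}

Adjacency matrices allow one to state many questions on random graphs in the language of matrix models. If $A$ is the adjacency matrix of a graph on $N$ vertices and $\one=(1,\dots,1)$, then $Y^{(j)}=\la\one,A^j\one\ra$ is the number of $j$-step walks. A polynomial $U(x)=\sum_{j=0}^qu_jx^j$ defines the Hamiltonian and the partition function
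$$
H_U=\la\one,U(A)\one\ra=\sum_{j=0}^qu_jY^{(j)},\qquad Z(U)=\bE\,e^{-H_U}.
\eqno(1.1)
$$
The law $\mu_U$ with density $e^{-H_U}/Z(U)$ is an exponential random graph model. It is a discrete counterpart of a matrix integral with potential $U$.

Khorunzhiy studied the cumulants of $Y^{(q)}$ for Erd\H os-R\'enyi graphs in \cite{K08}. In \cite{K24} he passed to the edge probabilities
$$
p_{ij}={c\over N}\,e^{-\psi^2((i-j)/R)}
\eqno(1.2)
$$
with a large interaction radius $R=o(N)$. The limiting cumulants that he obtained depend on $\psi$ only through $V_0=\int e^{-\psi^2}$, that is, only through the mean degree. In Section 8 of \cite{K24} they are read as coefficients of a formal expansion of the free energy, and the presence or absence of phase transitions is discussed on this basis. Three questions remain. Does the free energy exist, and do the cumulants describe it? Are there phase transitions? Does the shape of $\psi$ have any effect on the model?

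We answer these questions in the sparse regime, where $cR/N$ is constant, for potentials that obey a sign condition on their two leading coefficients. At weak coupling the shape of $\psi$ has no effect at all. Beyond weak coupling the opposite holds. If $e^{-\psi^2}$ has a finite second moment, then it can be reconstructed from the free energy, up to the choice of the unit of length. This is so although $H_U$ involves neither the positions of the vertices nor any variables attached to them.

Let us describe the earlier work. For dense exponential random graphs, the free energy, its singularities and its cluster expansion are studied in \cite{CD,RY,Yin}. For sparse Erd\H os-R\'enyi graphs, the large deviations of the local structure are given by Bordenave and Caputo \cite{BC}; see \cite{CRY} for block models. Hamiltonians built from vertex degrees, which include $Y^{(2)}$, are treated in \cite{AC,Muk,LLL}. Degree correlations are treated by methods of theoretical physics in \cite{BMGP}. Spatial Gibbs random graphs with other Hamiltonians appear in \cite{MV,CG}. None of these papers concerns the limit $1\ll R\ll N$.

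For particle systems this is the van der Waals limit. Lebowitz and Penrose \cite{LP} showed that an attractive Kac potential enters the limiting free energy only through its integral. Gates and Penrose \cite{GP} showed that this can fail when the Fourier transform of the potential favours a non-zero frequency. Their mechanism is behind our results. The new point is that a bare graph carries such a spin system. When the degrees are held close to a large half-integer $k$, each vertex must choose between $k-1/2$ and $k+1/2$. The walk counts then produce an interaction between these choices, whose Fourier transform can approximate any continuous function of the Fourier transform of the profile. This lets us force the degrees into a square wave. We read the profile from the harmonics of that wave, with the help of the trivial zeros of the Riemann zeta function.

In Section 2 we state the results. Section 3 proves existence of the free energy, by counting graphs with coloured degrees as in \cite{BC}. Section 4 treats weak coupling by a variant of the backward construction of Fern\'andez, Ferrari and Garcia \cite{FFG}. In Section 5 we derive the spin system, and in Section 6 we recover the profile. Section 7 is devoted to phase transitions.

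\section{Main results}

A {\it profile} is an even, continuous, strictly positive function $\vp$ on $\bR$ that is non-increasing on $[0,\infty)$ and has integral 1. We write $\hat\vp(t)=\int e^{-itx}\vp(x)dx$. The edges between the vertices $1,\dots,N$ are present independently with probabilities
$$
p_{ij}=\lambda\Phi_{ij},\qquad \Phi_{ij}={1\over R}\,\vp\Big({i-j\over R}\Big)\quad(i\ne j),\qquad\Phi_{ii}=0.
\eqno(2.1)
$$
This is (1.2) with $\vp=e^{-\psi^2}/V_0$ and $\lambda=V_0cR/N$. We fix $\lambda>0$ and consider the limit
$$
N,R\to\infty,\qquad R=o(N).
\eqno(2.2)
$$
The classical case $\Phi_{ij}=1/N$, $i\neq j$, is denoted by $\vp=\ER$. In all cases the row sums of $\Phi$ are at most 1, and their average tends to 1.

We call a polynomial $U$ of degree $q\ge2$ {\it admissible} if $u_q>0$ and, when $q\ge3$, also $u_{q-1}\ge0$. The other coefficients are arbitrary real numbers. The model $Y^{(0,q)}$ of \cite{K24}, with the repulsive sign, is the case $U=gx^q$, $g>0$.

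\vs
{\bf Theorem 2.1.} {\it Let $\vp$ be a profile or $\ER$. For every $\lambda>0$ and every admissible $U$, the finite limit
$$
F_\vp(\lambda,U)=\lim{1\over N}\log Z(U)
$$
exists. It does not depend on the sequence chosen in (2.2).}

\vs
{\bf Theorem 2.2.} {\it For every $\lambda>0$ and every admissible $U$ there is $g_0>0$ such that, for all profiles $\vp$,
$$
F_\vp(\lambda,gU)=F_\ER(\lambda,gU),\qquad0<g\le g_0.
\eqno(2.3)
$$
The limits ${\cal K}_l=\lim N^{-1}{\rm Cum}_l(H_U)$ exist, and for every $n$}
$$
F_\vp(\lambda,gU)=\sum_{l=1}^n{(-g)^l\over l!}\,{\cal K}_l+O(g^{n+1}),\qquad g\downarrow0.
\eqno(2.4)
$$

The next statement is our main result.

\vs
{\bf Theorem 2.3.} {\it Fix any $\lambda>0$. Let $\vp_1$ and $\vp_2$ be profiles with finite second moment. Then
$$
F_{\vp_1}(\lambda,U)=F_{\vp_2}(\lambda,U)\quad\hbox{for all admissible }U
$$
if and only if $\vp_2(x)=a\vp_1(ax)$ for some $a>0$. Moreover, for every profile $\vp$ there is an admissible $U$ with $F_\vp(\lambda,U)>F_\ER(\lambda,U)$.}

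\vs
A single walk count already feels the profile.

\vs
{\bf Theorem 2.4.} {\it Let $q\ge3$. Let $\vp_1$ be a profile such that $\hat\vp_1$ takes a negative value. Let $\vp_0$ be either $\ER$ or a profile with $\hat\vp_0\ge0$. Then for every sufficiently large $\lambda$ there is $g>0$ such that
$$
F_{\vp_1}(\lambda,gx^q)>F_{\vp_0}(\lambda,gx^q).
\eqno(2.5)
$$
In particular, for $\vp\propto e^{-|x|^\gamma}$ and every sufficiently large $\lambda$, the function $(g,\gamma)\mapsto F_\vp(\lambda,gx^q)$ is not real analytic on $(0,\infty)^2$.}

\vs
{\bf Theorem 2.5.} {\it Let $U(x)=g\,(x-1)^2(x-3)^2\big((x+4)^2+1\big)$. For every profile $\vp$ and every sufficiently large $g$, the function $\lambda\mapsto F_\vp(\lambda,U)$ is not real analytic on $(0,\infty)$.}

\vs
{\it Remark 1.} A dilation of $\vp$ amounts to multiplying $R$ by a constant, so Theorem 2.3 recovers all that can be recovered. In contrast, (2.3) and (2.4) show that the numbers ${\cal K}_l$ contain no information on $\vp$.

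{\it Remark 2.} By (2.3), at least one side of (2.5) is a non-analytic function of $g$. We do not prove which one, and we do not determine the order of the transitions.

\vs
Below, $\|\cdot\|_p$ is the unnormalized $\ell^p$ norm on $\bR^N$, and $\sgn0=1$.

\section{Existence of the free energy}

\subsection{Adding one edge}

For a graph $G$ and a pair of vertices $e$, put $\Delta_eH=H(G\cup e)-H(G\setminus e)$.

\vs
{\bf Lemma 3.1.} {\it For admissible $U$ there is $B\ge0$ such that $\Delta_eH_U\ge-B$ for all $G$ and $e$.}

{\it Proof.} The number $y_j=\Delta_eY^{(j)}$ counts the $j$-step walks in $G\cup e$ that use $e$. We have $y_0=0$ and $y_1=2$, which settles the case $q=2$. Retracing the last step shows that $y_j\le y_{j+1}$.

Let $1\le j\le q-2$. At most $2jD^{j-1}$ of the walks counted by $y_j$ visit only vertices of degree at most $D$. Each of the others can be lengthened in more than $D$ ways, by inserting a step to a neighbour and back. A given $(j+2)$-step walk arises in this way at most $j+1$ times. Hence
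$$
y_j\le2jD^{j-1}+(j+1)y_q/D.
$$
Since $\Delta_eH_U\ge u_qy_q-\sum_{j\le q-2}|u_j|y_j$, it remains to take $D$ large. $\Box$

\vs
Consider arbitrary independent edges with probabilities $p_e\le e^{-B}/2$. Under $\mu_U$, the conditional probability of $e$ given the rest of the graph is
$$
\pi_e={p_ee^{-\Delta_eH_U}\over1-p_e+p_ee^{-\Delta_eH_U}}\le e^Bp_e.
\eqno(3.1)
$$
So $\mu_U$ is stochastically dominated by the graph with independent edges of probabilities $e^Bp_e$. In the ensemble (2.1), comparison with a branching process shows that the size of a ball of fixed radius in the dominating graph has all moments bounded uniformly in $N$. This remains true if a bounded number of edges is forced to be present.

Let $Z^1$ and $Z^0$ be the values of $Z(U)$ when $p_e$ is set to 1 and to 0. Then $\partial Z/\partial p_e=Z^1-Z^0$, $Z^1\le e^BZ^0$ and $Z\ge Z^0/2$. For two families of edge probabilities this gives
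$$
|\log Z_p(U)-\log Z_{p'}(U)|\le2e^B\sum_e|p_e-p'_e|.
\eqno(3.2)
$$

\subsection{Block models}

We use a classical enumeration result \cite{Ben,BeC}. Prescribe degrees $d_i\le D$ with sum $2n$; in the bipartite case, with sum $n$ on each side. The numbers of simple graphs and of simple bipartite graphs with these degrees are, respectively,
$$
\vartheta\,{(2n-1)!!\over\prod_id_i!}\qquad\hbox{and}\qquad\vartheta\,{n!\over\prod_id_i!}.
\eqno(3.3)
$$
Here $\vartheta\le1$ always, and $\vartheta\ge\vartheta(D)>0$ when $n\ge n(D)$.

\vs
{\bf Lemma 3.2.} {\it Let $(\kappa_{ab})$ be a symmetric $M\times M$ matrix with positive entries. Take $M$ blocks of $m$ vertices, with edge probability $\kappa_{ab}/m$ between blocks $a$ and $b$. For admissible $U$, let $Z_m$ be the partition function. Then $m^{-1}\log Z_m$ has a finite limit.}

{\it Proof.} By (3.2), $\log Z_m=O(m)$ and $\log Z_{m+1}-\log Z_m=O(1)$. Let $Z_m^D$ be the contribution of the graphs with all degrees at most $D$. This event is decreasing. Domination and the Harris inequality give $Z^D_m\ge(1-\vep_D)^{Mm}Z_m$, where $\vep_D\to0$ as $D\to\infty$, uniformly in $m$.

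A {\it colour} $c$ consists of a block and of integers $w_0=1,w_1,\dots,w_q$ with $0\le w_j\le D^j$. A {\it type} $t$ consists of a colour $c$ and of the numbers $n_{c'}$ of neighbours of each colour, subject to
$$
\sum_{c'}n_{c'}\le D,\qquad w_j(c)=\sum_{c'}n_{c'}w_{j-1}(c'),\quad1\le j\le q.
$$
A graph with degrees at most $D$ has exactly one compatible assignment of types, because these relations force $w_j=A^j\one$.

Let $mx_t$ be the number of vertices of type $t$. Put $y_{cc'}=\sum x_tn_{c'}(t)$, the sum being over the types of colour $c$. Let ${\cal X}_m$ be the set of $x\ge0$ such that $mx$ is integer, each block has mass 1, $y$ is symmetric, and all $my_{cc}$ are even. This set has polynomial size, and ${\cal X}_m\subset{\cal X}_{rm}$. Once the types are assigned, the graphs between different pairs of colours are chosen independently, with prescribed degrees. Put
$$
{\cal S}(x)=-\sum_tx_t\Big[\log\Big(x_t\prod_{c'}n_{c'}(t)!\Big)+\sum_ju_jw_j(t)\Big]
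+{1\over2}\sum_{c,c'}y_{cc'}\big(\log(\kappa_{cc'}y_{cc'})-1\big)-{1\over2}\sum_{a,b}\kappa_{ab},
$$
where $\kappa_{cc'}$ refers to the blocks of $c$ and $c'$. By (3.3) and Stirling's formula, $Z_m^D\le m^{C(D)}\max_{{\cal X}_m}e^{m{\cal S}(x)}$. For fixed $x\in{\cal X}_m$, the same formulas give $Z_{rm}\ge e^{rm{\cal S}(x)+o(r)}$ as $r\to\infty$. Since the increments of $\log Z_m$ are bounded, we get
$$
\liminf_{m'\to\infty}{\log Z_{m'}\over m'}\ge{\log Z_m\over m}+M\log(1-\vep_D)-C(D){\log m\over m}.
$$
Take the upper limit in $m$, and then let $D\to\infty$. $\Box$

\subsection{Proof of Theorem 2.1}

The case $\ER$ is Lemma 3.2 with $M=1$. For a profile, fix $\delta>0$ and $M$, and put $m=\lfloor\delta R\rfloor$. Cut $\{1,\dots,N\}$ into segments of $M$ consecutive blocks of size $m$, leaving $o(N)$ vertices aside. Put $p'_{ij}=\lambda\delta\vp(\delta(a-b))/m$ if $i,j$ lie in blocks $a,b$ of the same segment, and $p'_{ij}=0$ otherwise. By Lemma 3.2, $N^{-1}\log Z_{p'}$ has a limit that does not depend on the sequence (2.2). By monotonicity of $\vp$,
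$$
\limsup{1\over N}\sum_e|p_e-p'_e|\le C\delta+C\int\min\Big(1,{|x|\over\delta M}\Big)\vp(x)dx.
$$
This tends to zero when $\delta\to0$ and $\delta M\to\infty$, and (3.2) completes the proof. $\Box$

\vs
Since $Y^{(1)}$ is twice the number of edges, the weight $e^{-aY^{(1)}}$ changes $p_e$ into $e^{-2a}p_e+O(p_e^2)$. Therefore (3.2) also gives
$$
F_\vp(\lambda,U+ax+a')=F_\vp(\lambda e^{-2a},U)+{\lambda\over2}(e^{-2a}-1)-a'.
\eqno(3.4)
$$
Thus $F_\vp(\lambda,\cdot)$ at one value of $\lambda$ determines it at all values.

\section{Weak coupling}

\subsection{The local limit}

{\bf Lemma 4.1.} {\it Let $U$ be admissible and $\lambda>0$. There is $g_0\in(0,1]$, equal to 1 if $\lambda\le e^{-B}/12$, with the following property. For $g\le g_0$, the balls of fixed radius around finitely many independent uniform vertices converge in law under $\mu_{gU}$ to independent copies of one random rooted tree. Its law is the same for all profiles and for $\ER$.}

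{\it Proof. Step 1: a dynamics.} A {\it site} is a pair $x=(e,n)$, where $e$ is a pair of vertices and $n\in\bZ$ is the level. Take independent variables $\zeta_x$ and $t_e$, uniform on $(0,1)$. Start at time $-n_0$ from an independent sample of $\mu_{gU}$. At each time $n+t_e$ with $-n_0\le n\le-1$, declare $e$ present if and only if $\zeta_{(e,n)}\le\pi_e$. Here $\pi_e$ is computed by (3.1) for $gU$ and the current graph. Each update preserves $\mu_{gU}$, so the graph $G$ at time 0 has this law.

Put $\bar p_e=e^{gB}p_e$. Call $x=(e,n)$ {\it open} if $\zeta_x\le\bar p_e$, and call $\zeta_x/\bar p_e$ its {\it mark}. At a site that is not open, the outcome is always ``absent''. Two open sites are neighbours if their pairs have a common vertex and their levels differ by at most 1. Distances refer to this graph. The probabilities of being open of all possible neighbours of a site sum to at most $\Lambda=6\lambda e^B$. For $n>-n_0$, the outcome at an open site depends on the past only through the outcomes at earlier open sites within distance $q$.

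Call an open site {\it bad} if its mark exceeds $1-\vep$ or if it has more than $D$ neighbours. Suppose there is no bad site within distance $q$ of an open site $x=(e,n)$. Then $\Delta_eH_U\le K$ at that update, with $K=K(D,U)\ge1$. If $g\le g_0=\vep/(K+B)$, then $\pi_e\ge e^{-gK}p_e\ge(1-\vep)\bar p_e$. So the outcome is ``present'', whatever happened before.

We determine the outcome at $x$ recursively. In the situation just described we stop. Otherwise we ask for the outcomes at the earlier open sites within distance $q$. Let $W$ be the graph induced on the open sites within distance $2q$ of a bad site. If the recursion does not stop at once, it stays in the component of $x$ in $W$.

{\it Step 2: the recursion is short.} Put $J=4q+3$. We claim that $\vep$ and $D$ can be chosen, depending only on $\Lambda$ and $q$, so that for all $r\ge1$
$$
\bP\big(\hbox{the recursion from $x$ reaches distance at least $rJ$}\ \big|\ x\hbox{ is open}\big)\le2^{-r}.
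\eqno(4.1)
$$
On this event $W$ contains a geodesic $x=x_0,x_1,\dots,x_{rJ}$. For $1\le i\le r$, join $x_{iJ}$ to a bad site $b_i$ by a self-avoiding path of length at most $2q$. This path and all neighbours of $b_i$ lie in the $W$-ball of radius $2q+1$ around $x_{iJ}$. These $r$ balls are disjoint and do not contain $x$. Each of them meets the geodesic in at most $J$ sites.

Keep only the part of each path from its last visit to the geodesic onwards. Then $b_i$ either has a mark above $1-\vep$, or has $D'=D-J-2q$ neighbours outside the geodesic and this part. We obtain a tree of distinct open sites. With $\Lambda_1=\max(\Lambda,1)$, the expected number of such configurations is at most
$$
\Big[\Lambda_1^J\cdot J(2q+1)\Lambda_1^{2q}\big(\vep+\Lambda_1^{D'}/D'!\big)\Big]^r.
$$
This proves (4.1) for small $\vep$ and large $D$. If $\Lambda\le1/2$, we do not use the stopping rule. Counting open paths then gives (4.1) for all $g\le1$.

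{\it Step 3: passage to the limit.} Take $n_0>rJ+q+2$. Let $G_r$ consist of the edges $e$ of $G$ for which the recursion from $(e,-1)$ does not reach distance $rJ$. By (4.1), $\bE|G\setminus G_r|\le\Lambda2^{-r}N$. By the Cauchy-Schwarz inequality and the moment bounds on balls, the expected fraction of vertices whose ball of a given radius differs in $G$ and $G_r$ is $O(2^{-r/2})$.

The ball around a vertex in $G_r$ is determined by the open sites in a bounded range of levels and at a bounded distance from this vertex. Recall that $\max p_e\to0$, and that the row sums of $p$ are at most $\lambda$ with average tending to $\lambda$. So the usual exploration from a uniform vertex shows that these sites converge in total variation to a truncated Galton-Watson tree. In this tree each vertex has, at each level, a Poisson$(\lambda e^{gB})$ number of children, with independent uniform times and marks. Explorations from different roots are asymptotically independent.

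A mark is compared with the threshold $\pi_e/\bar p_e=e^{-g(B+\Delta_eH_U)}+o(1)$, where the error is uniform. Neither the tree nor the limiting thresholds depend on $\vp$. This proves the statement for $G_r$, and we let $r\to\infty$. $\Box$

\subsection{Proof of Theorem 2.2}

By Lemma 4.1 and uniform integrability, $N^{-1}\mu_{gU}(H_U)$ has a limit independent of $\vp$ for $g\le g_0$. It is bounded uniformly in $N$ and $g$, and
$$
\log Z(gU)=-\int_0^g\mu_{g'U}(H_U)\,dg'.
\eqno(4.2)
$$
This proves (2.3).

Let $a_e$ be the indicator of the edge $e$. For a set $S$ of pairs, put $a_S=\prod_{e\in S}a_e$ and $p_S=\prod_{e\in S}p_e$. We claim that for all $n$ and $r$ there is $C$, independent of $N$, with the following property. For $|S|\le r$ and $0\le g\le1$, the ratio $\mu_{gU}(a_S)/p_S$ is a polynomial in $g$ of degree less than $n$ with coefficients bounded by $C$, plus a remainder bounded by $Cg^n$.

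For $n=0$ this is domination. We use induction on $n$ and, for given $n$, on $|S|$. Let $e\in S$, $S'=S\setminus e$ and $\Delta=\Delta_eH_U$. By (3.1),
$$
\mu_{gU}(a_S)=p_e\,\mu_{gU}(a_{S'})+p_e\,\mu_{gU}\big(a_{S'}(1-a_e)(e^{-g\Delta}-1)\big).
$$
By Lemma 3.1, $e^{-g\Delta}-1=\sum_{l=1}^{n-1}(-g\Delta)^l/l!+O(g^n|\Delta|^n)$. Put $\Delta^+=\sum_j|u_j|\Delta_eY^{(j)}$. The function $a_{S'}(1-a_e)\Delta^l$ is a polynomial $\sum_Ic_Ia_I$ of bounded degree, and the moment bounds of Section 3.1 give
$$
\sum_I|c_I|\,p_I\le2\,\bE\big(a_{S'}(\Delta^+)^l\big)\le Cp_{S'}.
$$
Each term with $l\ge1$ carries a factor $g$, so the claim for $n-1$ is enough to treat it. The remainder contributes $O(g^np_S)$ by domination. The claim follows.

Now $H_U=\sum_Ic_Ia_I$ with $\sum_I|c_I|p_I\le CN$. By the claim and (4.2), the function $N^{-1}\log Z(gU)$ has an expansion to any order, with coefficients and remainder bounded uniformly in $N$. The coefficients must be $(-1)^l{\rm Cum}_l(H_U)/(l!N)$. Any subsequential limits of them form an asymptotic expansion of $F_\vp(\lambda,gU)$. Such an expansion is unique, so the coefficients converge and (2.4) holds. $\Box$

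\section{Vertex degrees as spins}

In this section $k$ is a large number of the form integer $+\,1/2$, and $\lambda=k$. The limit (2.2) is always taken before $k\to\infty$. For a symmetric matrix $S$ put $\sigma_S=2k(S\one-\one)$. Let
$$
T=A/k,\qquad\sigma=\sigma_T.
$$
If $d_i$ is the degree of $i$, then $\sigma_i=2(d_i-k)$ is an odd integer. For $Q\in C[-1,1]$ define the ground state energy
$$
E_N(Q)={1\over N}\min_{\tau\in\{-1,1\}^N}\la\tau,Q(\Phi)\tau\ra.
\eqno(5.1)
$$
It is 1-Lipschitz in $Q$ for the uniform norm. We show that its limit exists and is determined by the free energy.

\subsection{Replacing $T$ by $\Phi$}

We say that $S$ is {\it $\vep$-close} to $\Phi$ if $\|(S-\Phi)v\|_1\le\vep N\|v\|_\infty$ for all $v$. Let $\Omega_\vep$ be the event that $T$ is $\vep$-close to $\Phi$, where $\vep\le1$. For sign vectors $v,v'$, the variable $\la v',(A-k\Phi)v\ra$ is a sum of independent centered terms bounded by 2, with variance at most $2kN$. Bernstein's inequality gives
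$$
\bP(\Omega_\vep^c)\le4^Ne^{-\vep^2kN/6}\le e^{-\vep^2kN/8},\qquad k\ge k(\vep).
\eqno(5.2)
$$

{\bf Lemma 5.1.} {\it Let $S$ be symmetric, with non-negative entries, and $\vep$-close to $\Phi$. Suppose that $\|S^j\sigma_S\|_2^2\le KN$ for $0\le j\le r$. Then}
$$
\|S^j\sigma_S-\Phi^j\sigma_S\|_1\le C(K,r)\,(\sqrt\vep+1/k)\,N,\qquad0\le j\le r.
$$

{\it Proof.} Let $\|v\|^2_2\le KN$. Write $v=v'+v''$, where $v''$ keeps the coordinates of modulus larger than $\vep^{-1/2}$. Then $\|(S-\Phi)v'\|_1\le\sqrt\vep N$ and $\|\Phi v''\|_1\le\|v''\|_1\le K\sqrt\vep N$. Also
$$
\|Sv''\|_1\le\la S\one,|v''|\ra\le\|v''\|_1+KN/(2k).
$$
Apply these bounds to $v=S^i\sigma_S$ in the identity
$$
S^j-\Phi^j=\sum_{i=0}^{j-1}\Phi^{j-1-i}(S-\Phi)S^i,
\eqno(5.3)
$$
and use that $\Phi$ is a contraction of $\ell^1$. $\Box$

\subsection{Prescribing the degrees}

{\bf Lemma 5.2.} {\it Let $\vp$ be a profile and $\eta>0$. Let $k$ be large enough, and then $N$ large enough. For each $\tau\in\{-1,1\}^N$, the following event has probability at least $e^{-\eta kN}$: all degrees are at most $k+1/2$, and $\sigma_i=\tau_i$ for all but $o(N)$ vertices.}

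{\it Proof.} Take $\delta$ so small that $\vp(\delta)\ge\vp(0)/2$, and $M$ so large that $2\int_{M\delta}^\infty\vp\le\delta\vp(0)$. Put
$$
r_l=\lfloor k\delta\vp((l+1)\delta)\rfloor,\quad1\le l\le M,\qquad r_0=k-2\sum_{l=1}^Mr_l.
$$
Comparison of the sum with integrals gives $k\delta\vp(0)\le r_0\le6k\delta\vp(0)$ for large $k$.

Cut the vertex set into blocks of $m=\lfloor\delta R\rfloor$ consecutive vertices. Between blocks at distance $l$, $1\le l\le M$, we require an $r_l$-regular bipartite graph. Inside each block we require the degrees $r_0+\tau_i/2$, one of them lowered by 1 if parity demands it. No other edges are allowed. Then $\sigma_i=\tau_i$, except in the $2M$ extreme blocks, in the incomplete block, and at one vertex per block.

A given graph $G$ has probability at least $e^{-kN/2-o(N)}\prod_{e\in G}p_e$. Between blocks at distance $l$ we have $p_e\ge r_l/(\delta R)$. By (3.3) and $r!\le e\sqrt r(r/e)^r$, the sum of $\prod p_e$ over the bipartite graphs on such a pair of blocks is at least
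$$
e^{-o(m)}\Big({r_l\over m}\Big)^{r_lm}{(r_lm)!\over(r_l!)^{2m}}\ge\exp\{m(r_l-2-\log k-o(1))\}.
$$
Inside a block, $p_e\ge r_0/(13m)$, and the number $n$ of edges satisfies $|2n-mr_0|\le m$. By (3.3) and $(2n-1)!!\ge(2n/e)^n$, the corresponding sum is at least
$$
\vartheta\Big({r_0(r_0-1)\over13e(r_0+1)^2}\Big)^n\ge e^{-3r_0m}.
$$
Since $\sum_{l\ge1}r_l=(k-r_0)/2$, the logarithm of the total probability is at least
$$
-N\big(4r_0+M(2+\log k)+o(1)\big).
$$
This exceeds $-\eta kN$ if $\delta$ is small and $k$ is large. $\Box$

\vs
{\bf Lemma 5.3.} {\it Let $\vp$ be a profile, $P$ a polynomial and $0<\vep\le1$. Let $k$ be large enough, and then $N$ large enough. With probability at least $e^{-\vep kN}$,}
$$
\|\sigma\|_2^2=N+o(N),\qquad\la\sigma,P(T)\sigma\ra\le N\big(E_N(P)+C(P)\vep\big).
$$

{\it Proof.} Apply Lemma 5.2 with $\eta=\vep^2/16$ to a minimizer $\tau$ of (5.1), and intersect that event with $\Omega_\vep$. By (5.2), the intersection has the required probability. On it the row sums of $T$ are at most 2 and $|\sigma_i|\le2k$. Hence $\la\sigma,T^j\sigma\ra=\la\tau,T^j\tau\ra+o(N)$. By (5.3), $|\la\tau,(T^j-\Phi^j)\tau\ra|\le2^j\vep N$. $\Box$

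\subsection{Ground state energies from the free energy}

Let $\cal P$ be the set of polynomials $P=P_0^2+P_1^2$, where $P_0$ is real, $P_1=a(1+x)^r$, $a>0$ and $r>\max(\deg P_0,0)$. Every non-negative continuous function on $[-1,1]$ is a uniform limit of elements of $\cal P$. For $P\in\cal P$ and $b>0$ put
$$
U_{b,k}(x)=bk\,\big[\,4(x-k)^2\big(P(x/k)+k\big)-k\,\big].
$$
The two leading coefficients of $(x-1)^2(P(x)+k)$ are $a^2$ and $(2r-2)a^2$, so $U_{b,k}$ is admissible. Its Hamiltonian is
$$
H=bk\,\big[\la\sigma,P(T)\sigma\ra+k(\|\sigma\|_2^2-N)\big].
\eqno(5.4)
$$
Both terms are non-negative.

\vs
{\bf Lemma 5.4.} {\it For every profile $\vp$ and every $Q\in C[-1,1]$, the limit $E_\vp(Q)=\lim E_N(Q)$ exists. For $P\in\cal P$,
$$
E_\vp(P)=-\lim_{b\downarrow0}\ \limsup_{k\to\infty}\ {F_\vp(k,U_{b,k})\over bk}.
\eqno(5.5)
$$
Hence $F_\vp(\lambda,\cdot)$, at any one value of $\lambda$, determines $E_\vp$.}

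{\it Proof.} Lemma 5.3 and (5.4) give, for every $b>0$,
$$
\liminf_{k\to\infty}{F_\vp(k,U_{b,k})\over bk}\ge-\liminf_NE_N(P).
\eqno(5.6)
$$
For the converse put $K=\max_{[-1,1]}P$. Suppose that $\Omega_\vep$ holds and $H\le bkKN$. Let $\tau=\sgn\sigma$. Then
$$
\|\sigma-\tau\|_2^2\le\|\sigma\|_2^2-N\le KN/k.
$$
For $j\le r$ we have $x^{2j}\le C(1+P(x))$ on $\bR$, so $\|T^j\sigma\|_2^2\le CN$. Here the constants depend only on $P$. Lemma 5.1 now gives
$$
\|P_i(T)\sigma-P_i(\Phi)\tau\|_1\le C(\sqrt\vep+k^{-1/2})N,\qquad i=0,1.
$$
The vectors $P_i(\Phi)\tau$ have bounded coordinates. We apply $y^2\ge z^2-2|z|\,|y-z|$ to each coordinate and obtain
$$
H\ge bkN\big(E_N(P)-C(\sqrt\vep+k^{-1/2})\big).
$$
This bound is trivially true when $H>bkKN$, so it holds on all of $\Omega_\vep$. Outside $\Omega_\vep$ we use $H\ge0$ and (5.2). For $bK\le\vep^2/8$ we get
$$
\limsup_{k\to\infty}{F_\vp(k,U_{b,k})\over bk}\le-\limsup_NE_N(P)+C\sqrt\vep.
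\eqno(5.7)
$$
The proof of (5.7) applies to $\vp=\ER$ as well.

Inequalities (5.6) and (5.7) show that $E_N(P)$ converges and that (5.5) holds. Adding constants and taking uniform limits, we reach every $Q\in C[-1,1]$. The last statement follows from (3.4). $\Box$

\section{Recovery of the profile}

\subsection{Square waves}

Put $L=N/R$. With $\tau\in\{-1,1\}^N$ we associate the function $f$ equal to $\tau_i$ on $((i-1)/R,i/R]$ and to zero outside $(0,L]$. The measure
$$
\rho_\tau(dt)={|\hat f(t)|^2\over2\pi L}\,dt
$$
is an even probability measure. Its Fourier transform at $h$ is $L^{-1}\int f(x)f(x+h)dx$. For $Q\in C[-1,1]$ we have, uniformly in $\tau$,
$$
{1\over N}\la\tau,Q(\Phi)\tau\ra=\int Q(\hat\vp)\,d\rho_\tau+o(1).
\eqno(6.1)
$$
It suffices to check this for $Q=x^j$. The integral is then $L^{-1}\iint f(x)\vp^{*j}(x-y)f(y)\,dx\,dy$. Restricting the intermediate points of the convolution to $(0,L]$ changes it by $o(1)$. Discretizing $\vp$ changes it by $O(1/R)$ and gives the left-hand side.

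Let $\xi>0$ and $\tau_i=\sgn\cos(\xi i/R)$. Then $\rho_\tau$ converges weakly to the spectral measure of the square wave,
$$
\rho^\xi={4\over\pi^2}\sum_{j\in2\bZ+1}{1\over j^2}\,\delta_{j\xi}.
$$
Consequently,
$$
E_\vp(Q)\le\int Q(\hat\vp)\,d\rho^\xi.
\eqno(6.2)
$$
The next lemma says that no sign pattern puts more mass near $\pm\xi$ than the square wave does, and that equality fixes all the harmonics. Write $I_\delta(\xi)=\{t:\,||t|-\xi|\le\delta\}$.

\vs
{\bf Lemma 6.1.} {\it Fix $\xi>0$.

i) For small $\delta$ and all $\tau$, we have $\rho_\tau(I_\delta(\xi))\le8/\pi^2+C(\xi)(\delta^2+1/L)$.

ii) If $L_n\to\infty$, $\delta_n\to0$ and $\rho_{\tau_n}(I_{\delta_n}(\xi))\to8/\pi^2$, then $\rho_{\tau_n}\to\rho^\xi$ weakly.}

{\it Proof.} Let $\ell$ be a positive integer multiple of $2\pi/\xi$, and put $z(y)=\ell^{-1}\int_y^{y+\ell}f(x)e^{-i\xi x}dx$. Let $\alpha=\arg z(y)$ and $s_y(x)=\sgn\cos(\xi x+\alpha)$. Since $|f|\le1$,
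$$
{2\over\pi}-|z(y)|={1\over\ell}\int_y^{y+\ell}|f(x)-s_y(x)|\,|\cos(\xi x+\alpha)|\,dx\ge0.
\eqno(6.3)
$$
By Plancherel's theorem,
$$
{1\over L}\int|z(y)|^2dy=\int\Big({\sin(\ell(t-\xi)/2)\over\ell(t-\xi)/2}\Big)^2\rho_\tau(dt)\ge{1-\ell^2\delta^2\over2}\,\rho_\tau(I_\delta(\xi)).
\eqno(6.4)
$$
The function $z$ vanishes outside an interval of length $L+\ell$. Taking $\ell=2\pi/\xi$, we get (i).

In the situation of (ii), fix $\ell$. By (6.3) and (6.4), $|z(y)|\to2/\pi$ in probability when $y$ is uniform on $[0,L_n]$. By (6.3) again, $\int_y^{y+\ell}|f-s_y|\to0$ in probability. Average $f(x)f(x+h)$ first over $x\in[y,y+\ell]$ and then over $y$. This gives
$$
\limsup_n|\hat\rho_{\tau_n}(h)-\hat\rho^\xi(h)|\le2|h|/\ell.
$$
Since $\ell$ is arbitrary, L\'evy's continuity theorem gives (ii). $\Box$

\subsection{Proof of Theorem 2.3}

The profile $a\vp(ax)$ with radius $R$ gives the same graph as $\vp$ with radius $R/a$. So dilations preserve the free energy, by Theorem 2.1.

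Conversely, suppose that the two free energies coincide. By Lemma 5.4, $E_{\vp_1}=E_{\vp_2}$. After a dilation we may assume that $\vp_1$ and $\vp_2$ have the same second moment. We prove that $\vp_1=\vp_2$.

The functions $\hat\vp_i$ are of class $C^2$, with $\hat\vp_i''(0)<0$. They are less than 1 away from the origin and vanish at infinity. So there is $t_0>0$ such that both are strictly decreasing on $[0,t_0]$ and satisfy $\hat\vp_i(t)<\hat\vp_i(t_0)$ for $t>t_0$.

\vs
{\it Step 1: the harmonics agree.} Let $\xi,\xi'\in(0,t_0)$ satisfy $\hat\vp_1(\xi)=\hat\vp_2(\xi')=\theta$. We claim that
$$
\int Q(\hat\vp_1)\,d\rho^\xi=\int Q(\hat\vp_2)\,d\rho^{\xi'}\qquad\hbox{for all }Q\in C[-1,1].
\eqno(6.5)
$$
By the choice of $t_0$, there are continuous $h_n:[-1,1]\to[0,1]$ such that $h_n(\theta)=1$ and $h_n\circ\hat\vp_2$ vanishes outside $I_{1/n}(\xi')$. By (6.2),
$$
E_{\vp_2}(Q-nh_n)=E_{\vp_1}(Q-nh_n)\le\int Q(\hat\vp_1)\,d\rho^\xi-{8n\over\pi^2}.
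$$
So by (6.1) there are sign vectors $\tau_n$, with $L_n\ge n^2$, such that
$$
\int Q(\hat\vp_2)\,d\rho_{\tau_n}\le\int Q(\hat\vp_1)\,d\rho^\xi+n\Big(\rho_{\tau_n}(I_{1/n}(\xi'))-{8\over\pi^2}\Big)+{1\over n}.
$$
The bracket is at least $-C/n$, because $Q$ is bounded. It is at most $C/n^2$ by Lemma 6.1(i). Therefore $\rho_{\tau_n}\to\rho^{\xi'}$ by Lemma 6.1(ii). In the limit, the right-hand side of (6.5) is at most the left-hand side. Replacing $Q$ by $-Q$ proves the claim.

\vs
{\it Step 2: agreement near the origin.} By (6.5), the image of $\rho^\xi$ under $\hat\vp_1$ equals the image of $\rho^{\xi'}$ under $\hat\vp_2$. Let $j\ge1$ be odd, with $j\xi<t_0$ and $j\xi'<t_0$. The $(j+1)/2$-th largest point of the support of this measure equals both $\hat\vp_1(j\xi)$ and $\hat\vp_2(j\xi')$.

Fix $t\in(0,t_0)$, put $\xi=t/j$ and let $j\to\infty$. The second moments are equal, so $\xi'/\xi\to1$. We obtain $\hat\vp_1(t)=\hat\vp_2(t)$. In particular, (6.5) holds with $\xi'=\xi$ for all $\xi\in(0,t_0)$.

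\vs
{\it Step 3: agreement everywhere.} For $t>0$ put
$$
\chi(t)=\hat\vp_1(t)-\hat\vp_2(t),\qquad\Gamma(t)=\sum_{j=1,3,5,\dots}j^{-2}\chi(jt).
$$
Both functions are bounded and continuous. Both vanish on $(0,t_0)$: the first by Step 2, the second by (6.5) with $Q(x)=x$. Hence the Mellin transform $\tilde\chi(w)=\int_0^\infty\chi(t)t^{-w-1}dt$ is analytic for ${\rm Re}\,w>0$, and so is $\tilde\Gamma(w)$. For $0<{\rm Re}\,w<1$, Fubini's theorem gives
$$
\tilde\Gamma(w)=\tilde\chi(w)\sum_{j=1,3,5,\dots}j^{w-2}=(1-2^{w-2})\,\zeta(2-w)\,\tilde\chi(w),
$$
where $\zeta$ is the Riemann zeta function. By analytic continuation, the two outer expressions agree for ${\rm Re}\,w>0$, $w\neq1$. Since $\zeta(-2)=\zeta(-4)=\dots=0$, we get
$$
\int_{t_0}^\infty\Gamma(t)\,t^{-5}\,t^{-2n}\,dt=0,\qquad n=0,1,2,\dots
$$
Polynomials in $t^{-2}$ are dense in $C[t_0,\infty]$, so $\Gamma=0$ identically. Then
$$
\sup|\chi|\le\sum_{j=3,5,\dots}j^{-2}\sup|\chi|=(\pi^2/8-1)\sup|\chi|.
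$$
As $\pi^2/8-1<1$, this forces $\chi=0$. Thus $\vp_1=\vp_2$.

\vs
It remains to compare an arbitrary profile $\vp$ with $\ER$. Choose $\xi$ with $0<\hat\vp(\xi)<1$, and a continuous $Q$ with $0\le Q\le1$, $Q(0)=Q(1)=1$ and $Q(\hat\vp(\xi))=0$. By (6.2), $E_\vp(Q)\le1-8/\pi^2$. In the case $\ER$ the eigenvalues of $\Phi$ are $1-1/N$ and $-1/N$, so $E_N(Q)\to1$. Approximate $Q$ by $P\in\cal P$. Then (5.6) for $\vp$ and (5.7) for $\ER$ give $F_\vp(k,U_{b,k})>F_\ER(k,U_{b,k})$ for small $b$ and large $k$. Relation (3.4) transfers this to the given $\lambda$. Theorem 2.3 is proved. $\Box$

\section{Phase transitions in $Y$-models}

\subsection{Proof of Theorem 2.4}

We keep the notation of Section 5. Put
$$
Q_q(x)={x^q-1-q(x-1)\over(x-1)^2}=\sum_{j=0}^{q-2}(q-1-j)x^j=q-1+xQ_{q-1}(x).
$$
The numerator equals $(1-x)(q-1-x-\dots-x^{q-1})$, so $Q_q>0$ on $[-1,1]$ for every $q\ge2$. For $q\ge3$ it follows that $Q_q\ge q-1$ on $[0,1]$ and $Q_q<q-1$ on $[-1,0)$. We use the admissible potential
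$$
U(x)=4bk(x-k)^2Q_q(x/k)=g\big(x^q-k^q-qk^{q-1}(x-k)\big),\qquad g=4bk^{3-q}.
\eqno(7.1)
$$
Its Hamiltonian is $bk\,{\cal H}(T)$, where
$$
{\cal H}(S)=\la\sigma_S,Q_q(S)\sigma_S\ra=4k^2\la\one,(S^q-qS+q-1)\one\ra.
$$
The Blakley-Roy inequality \cite{BR} states that $N^{-1}\la\one,S^q\one\ra\ge(N^{-1}\la\one,S\one\ra)^q$ for symmetric $S$ with non-negative entries. Hence ${\cal H}(S)\ge0$ for such $S$.

\vs
{\bf Lemma 7.1.} {\it Let $\vp=\vp_0$ and $\kappa>0$. There is $\vep>0$ such that, for large $k$ and then large $N$, we have ${\cal H}(T)\ge(q-1-\kappa)N$ on $\Omega_\vep$.}

{\it Proof.} We may assume ${\cal H}(T)\le qN$. The matrix $T$ may have large eigenvalues, where $Q_q$ need not be positive, and we first remove them. Fix $\eta>0$ such that $Q_q>0$ on $[-1-\eta,1+\eta]$. Let $S$ minimize
$$
{\cal H}(S)+4k^2q\eta\,\la\one,(T-S)\one\ra
$$
over symmetric matrices with $0\le S_{ij}\le T_{ij}$. Comparison with $S=T$ gives
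$$
{\cal H}(S)\le{\cal H}(T),\qquad\la\one,(T-S)\one\ra\le N/(4k^2\eta).
$$
So $S$ is $2\vep$-close to $\Phi$ for large $k$. Since $\|\sigma\|_1\ge N$, we also have $\|\sigma_S\|_1\ge N-N/(2k\eta)$.

Let $w_l=S^l\one$. Lowering a positive entry of $S$ cannot decrease the minimized function. Therefore
$$
\sum_{l=0}^{q-1}w_l(i)\,w_{q-1-l}(j)\le q(1+\eta)\qquad\hbox{whenever }S_{ij}>0.
\eqno(7.2)
$$
Let $s>0$ be the spectral radius of $S$, and $v\ge0$ a corresponding unit eigenvector. Let $(X_l)$ be the stationary Markov chain with law $v_i^2$ and transition probabilities $S_{ij}v_j/(sv_i)$. Then $w_l(X_0)\ge s^l\,\bE(v_{X_0}/v_{X_l}\,|\,X_0)$, and Jensen's inequality gives $\bE\log w_l(X_0)\ge l\log s$. Take $(i,j)=(X_0,X_1)$ in (7.2), bound the arithmetic mean below by the geometric mean, and average the logarithm. We get $s^{q-1}\le1+\eta$.

Thus the spectrum of $S$ lies in $[-1-\eta,1+\eta]$. It follows that $\|\sigma_S\|_2^2\le C_1^2N$ with $C_1=C_1(q)$, and Lemma 5.1 applies to $S$ for every fixed $r$. Given $\delta>0$, approximate $Q_q^{1/2}$ and $Q_q^{-1/2}$ from below by polynomials $P_0$ and $P_1$, so that
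$$
P_0^2\le Q_q\ \hbox{ on }[-1-\eta,1+\eta],\qquad P_1^2\le{1\over q-1}\ \hbox{ on }[0,1],\qquad|P_0P_1-1|\le\delta\ \hbox{ on }[-1,1].
$$
Put $\tau=\sgn\sigma_S$ and $z=P_1(\Phi)\tau$. The coordinates of $z$ are bounded. Also $\|z\|_2^2\le N/(q-1)+o(N)$; this follows from (6.1) and $\hat\vp_0\ge0$, or from the eigenvalues of $\Phi$ in the case $\ER$. By Lemma 5.1,
\begin{align*}
{\cal H}(S)^{1/2}\|z\|_2\ge\la P_0(S)\sigma_S,z\ra
&\ge\la\sigma_S,(P_0P_1)(\Phi)\tau\ra-C(\delta)(\sqrt\vep+1/k)N\\
&\ge\|\sigma_S\|_1-C_1\delta N-C(\delta)(\sqrt\vep+1/k)N.
\end{align*}
Choose $\delta$ small, then $\vep$ small, then $k$ large. $\Box$

\vs
Now choose $\xi$ with $\theta=\hat\vp_1(\xi)<0$. Let $\tau_i$ be independent signs with means $\cos(\xi i/R)$. For $j\ge1$ we have ${\rm Tr}\,\Phi^j=O(N/R)$, and therefore $N^{-1}\bE\la\tau,\Phi^j\tau\ra\to\theta^j/2$ for the profile $\vp_1$. Hence
$$
E_{\vp_1}(Q_q)\le{Q_q(0)+Q_q(\theta)\over2}=q-1-3\kappa
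$$
with some $\kappa>0$. Take $\vep$ from Lemma 7.1 for this $\kappa$, and put $b_0=\vep^2/(8q)$. For large $k$ and all $b\in[b_0/2,b_0]$,
$$
F_{\vp_0}(k,U)\le-bk(q-1-\kappa),\qquad F_{\vp_1}(k,U)\ge-bk(q-1-2\kappa).
$$
The first bound follows from Lemma 7.1, (5.2) and ${\cal H}\ge0$. The second follows from Lemma 5.3, used with a parameter much smaller than $b_0\kappa$.

By (3.4) and (7.1), inequality (2.5) holds with $\lambda=ke^{8qbk^2}$. As $k$ and $b$ vary, these values cover a half-line.

Finally, $e^{-x^2}$ has a positive Fourier transform. The function $e^{-x^4}$ is non-constant and has zero second derivative at the origin. So it is not a characteristic function, and its Fourier transform takes negative values. The difference of the free energies at $\gamma=4$ and $\gamma=2$ thus vanishes for small $g$ by (2.3), but not for all $g$. It cannot be analytic. Theorem 2.4 is proved. $\Box$

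\subsection{Proof of Theorem 2.5}

The coefficient of $x^5$ in $U$ is zero, so $U$ is admissible. Let
$$
\Theta(y)=\sum_{\cal T}{e^{-H_U({\cal T})}\over|{\rm Aut}\,{\cal T}|}\,y^{|{\cal T}|},
$$
where the sum runs over finite unlabelled trees and $|{\cal T}|$ is the number of vertices.

We first show that $H_U({\cal T})\ge gn/5$ for a tree with $n\ge3$ vertices. We have $H_U\ge g\|(A^2-4A+3)\one\|_2^2$. This vector has a non-zero integer coordinate at each leaf, and at each vertex of degree 2 with no neighbour of larger degree. If there are $l$ leaves, then at most $l$ vertices have degree 3 or more, and their degrees sum to at most $3l$. So at least $l$ coordinates are non-zero and at most $4l$ are zero, which proves the bound.

By Cayley's formula, the $n$-th coefficient of $\Theta$ is at most $y_*^{-n}$ for $n\ge3$, where $y_*=e^{g/5-1}$. The first two terms of $\Theta$ are $e^{-U(0)}y+y^2/2$.

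Next we compute the free energy for $\lambda\le e^{-B}/12$. By Lemma 4.1, the local limit may be found in the case $\ER$. Let $h$ be the limiting probability that a vertex is isolated, and let $p=\lambda/N$. The probability that the component of the vertex 1 is a given tree $\cal T$ with $n$ vertices equals
$$
{N-1\choose n-1}{n!\over|{\rm Aut}\,{\cal T}|}\Big({p\over1-p}\Big)^{n-1}e^{-H_U({\cal T})+nU(0)}\,\mu_U(1,\dots,n\hbox{ are isolated}).
$$
By Lemma 4.1 the last factor tends to $h^n$. With $y=\lambda he^{U(0)}$, the limit is $n/\lambda$ times the term of $\cal T$ in $\Theta(y)$. These limits sum to 1, because the dominating graph is subcritical. Hence $y\Theta'(y)=\lambda$, and the mean number of edges per vertex tends to $1-\Theta(y)/\lambda$.

We integrate the identity $\lambda\,\partial_\lambda\log Z=\sum_e(\mu_U(a_e)-p_e)/(1-p_e)$ from $\lambda=0$, where $\log Z=-NU(0)$. For small $\lambda$ this gives
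$$
F_\vp(\lambda,U)+{\lambda\over2}={\Theta(y)\over\lambda}-\log{y\over\lambda}-1,\qquad\hbox{where }\ y\Theta'(y)=\lambda.
\eqno(7.3)
$$
The function $y\Theta'(y)$ has a positive derivative and is at least $y^2$ on $(0,y_*)$. So the right-hand side of (7.3) is analytic for $0<\lambda<y_*^2$. It is also the minimum of the same expression over $y\in(0,y_*)$. The choice $y=\sqrt\lambda$ shows that, for fixed $\lambda$ and large $g$, it is at most ${1\over2}\log\lambda$.

On the other hand, $H_U$ vanishes on 3-regular graphs. Cut the vertex set into blocks of $2\lfloor R/2\rfloor$ consecutive vertices, and require a 3-regular graph on each complete block and no other edges. Inside a block $p_e\ge\lambda\vp(1)/R$. By (3.3), for all $g$,
$$
F_\vp(\lambda,U)+{\lambda\over2}\ge{3\over2}\log{3\lambda\vp(1)\over e}-\log6.
$$
Fix $\lambda_1$ at which this bound exceeds ${1\over2}\log\lambda_1$, and take $g$ large. Then (7.3) holds for small $\lambda$ and fails at $\lambda_1<y_*^2$. So $F_\vp(\cdot,U)$ is not analytic on $(0,\lambda_1]$. Theorem 2.5 is proved. $\Box$

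\end{document}
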